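\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\var}{Var}

\title{The optimal trade-off between explorations and repetitions
for estimating Sobol' indices of stochastic models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To estimate a Sobol' index of a stochastic model, a budget of $T=nm$ runs is split into $n$ explorations of the input space and $m$ repetitions of each. Known rules for this split are tuned to particular estimators, and they disagree. We determine the best split over all estimators, for quantities of interest of H\"older smoothness $s$ in $p$ inputs and noise level $\rho\ge1$. The best mean squared error is an explicit term $v/T$, to which sampling the inputs contributes nothing, plus an excess whose minimax order we find for every order of $m$. If $s<p/2$, the excess is smallest precisely when $m$ is of order $\rho^{p/(p+s)}T^{s/(p+s)}$, and no design drawn before the runs does better. If $s<p/4$, the two classical rules fail for every estimator: a bounded $m$ loses the constant $v$, and $m=T^{1/3}$ loses the rate $1/T$. An explicit algorithm attains the bounds. We also obtain the minimax rate when a Monte Carlo sample of size $N$ is completed by sequentially chosen runs. For $s<p/4$, about $N^{1-2s/p}$ such runs are necessary and sufficient to recover the rate $1/N$.
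\end{abstract}

\section{Introduction}

A stochastic model gives a different output each time it is run at the same input. Its inputs are commonly ranked by the Sobol' indices of a quantity of interest (QoI), such as the conditional mean of the output. Since the QoI is seen only through noise, one explores $n$ input points and repeats the model $m$ times at each. How should a budget of $T=nm$ runs be divided?

The literature offers three answers. The first comes from plug-in nested Monte Carlo estimators, whose bias is of order $1/m$. It is to take $m$ of order $T^{1/3}$, for a mean squared error (MSE) of order $T^{-2/3}$ (Gordy and Juneja, 2010). For Sobol' indices, following Mazo (2021), Kouye and Mazo (2022) regularized the ratio that defines the index and bounded the MSE for a fixed regularization parameter. A heuristic then led them to minimize $1/n+\rho^2/m^2$, where $\rho$ measures the intrinsic noise, and so to
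\begin{equation}\label{eq:KM}
m=(2\rho^2T)^{1/3}.
\end{equation}
The second answer is to remove the bias and keep $m$ bounded. This gives the rate $1/T$ for the variance of a conditional expectation (Sun et al., 2011). Zhang and Chen (2026) compare such estimators and study them under Latin hypercube sampling. The third answer is to replace repetitions by smoothing across explorations (Gamboa et al., 2022; Wang et al., 2022; Da Veiga et al., 2023; Dette and Han, 2026). Without repetitions, however, independent explorations give the rate $1/T$ for quadratic functionals only if the smoothness $s$ is at least $p/4$. Below this value the rate is $T^{-8s/(p+4s)}$ (Bickel and Ritov, 1988; Robins et al., 2009).

Each answer is tied to an estimator or to a way of sampling. Kouye and Mazo (2022) left open a true convergence rate for the MSE and a minimax lower bound. The rate alone cannot select an allocation, because many allocations allow the rate $1/T$. One needs the exact leading constant and the term after it.

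We obtain both, optimizing over the estimator and over the placement of the explorations. In a minimax sense made precise below, the best MSE with $n$ explorations and $m$ repetitions is
\begin{equation}\label{eq:intro}
\frac{v}{T}+\Theta\left(\frac{1}{n^{1+2s/p}}
+\min\left\{\frac{\rho^2}{nm^2},\Big(\frac{\rho}{T}\Big)^{8s/(p+4s)}\right\}\right),
\end{equation}
where $v$ is explicit and does not depend on the allocation. For $s<p/2$ this singles out
\begin{equation}\label{eq:mopt}
m_{\rm opt}=\rho^{p/(p+s)}\,T^{s/(p+s)}.
\end{equation}
No design drawn before the runs improves on the resulting order, whether it is unbalanced, multilevel or quasi-Monte Carlo. Formula \eqref{eq:mopt} connects the first two answers: the exponent of $T$ vanishes as $s\to0$, and both exponents of \eqref{eq:KM} appear at $s=p/2$. We also measure how many extra runs the third approach needs when $s<p/4$.

Several ingredients are classical. First-order efficiency bounds of the type $v/T$ for functionals of a regression function go back to Khas'minskii (1986) and Pastukhova and Khas'minskii (1988, 1989). Second-order minimax risks have been used to tune semiparametric estimators when the experiment is given (Dalalyan et al., 2006). The order $n^{-1-2s/p}$ is that of randomized integration (Bakhvalov, 1959; Haber, 1969). Our estimator uses products of residuals from independent fits, as in Newey and Robins (2018), and quadrature rules obtained by projecting spherical designs, as in Kuperberg (2006). To our knowledge, the second-order lower bound over all designs, its attainment, the allocation \eqref{eq:mopt} and the rates for completed samples are new.

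Section~\ref{sec:setting} sets up the problem. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:algo} an algorithm that attains them. Section~\ref{sec:alloc} draws the consequences for the allocation, and Section~\ref{sec:illus} illustrates them. The proofs follow the conclusion.

\section{Sobol' indices of stochastic models under a budget of runs}\label{sec:setting}

Let $\X$ be uniform on $[0,1]^p$, $p\ge2$. Independent inputs with known laws reduce to this case by quantile transforms, smoothness being understood after the transform. A run at $\x$ returns $Y=\varphi(\x,Z)$, where $Z$ is a fresh copy of the intrinsic randomness. Write
\[
Q(\x)=\E\,\varphi(\x,Z),\qquad \varepsilon=Y-Q(\x),\qquad \sigma^2(\x)=\E\,\varepsilon^2 .
\]
Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ refer to $L^2([0,1]^p)$. For $w\subset[p]=\{1,\dots,p\}$, let $E_wg=\E[g(\X)\mid\X_w]$ and $P_wg=E_wg-\int g$, and put $P=P_{[p]}$. Fix a nonempty proper subset $u$ of $[p]$. Its Sobol' index is
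\[
S=V_u/V,\qquad V_w=\|P_wQ\|^2,\qquad V=V_{[p]}=\var Q(\X).
\]
A total index is one minus an index of this form, so total indices are covered. The $L^2$ gradient of $S$ with respect to $Q$, and the associated variance, are
\begin{equation}\label{eq:v}
\psi=\frac2V\,(P_uQ-S\,PQ),\qquad v=\int\sigma^2\psi^2 .
\end{equation}
If $\sigma^2$ is constant, then $v=4\sigma^2S(1-S)/V$.

Fix $s>0$ and let $q=\lceil s\rceil-1$. The H\"older norm $\|g\|_s$ is the largest supremum norm of a derivative of $g$ of order at most $q$, plus the largest $(s-q)$-H\"older constant of a derivative of order $q$.

\begin{assumption}\label{ass:model}
The model satisfies $\|Q\|_s\le L$, $V\ge1/2$, $\|\sigma^2\|_s\le\rho$ and $\sup_\x\E\,\varepsilon^4\le\kappa\rho^2$.
\end{assumption}

Here $\kappa\ge3$, and $L$ exceeds a constant depending on $s$ and $p$. The bound on $V$ fixes the unit of the output, so $\rho$ is a noise-to-signal level. We take $\rho\ge1$ and allow it to vary with $T$. Denote the class by $\mathcal M(\rho)$, and set
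\[
\tau=T/\rho,\qquad k_0=\tau^{2p/(p+4s)},\qquad k_*=\min\{\tau^{p/(p+s)},k_0\}.
\]

A \emph{design} $\mathcal D$ is a random list $\x_1,\dots,\x_T$ of inputs, with any joint law, drawn before the runs. An estimator $\widehat S$ is any function of the design, of the randomness used to draw it, and of the outputs. The \emph{excess risk} of the design is
\[
\Exc(\mathcal D)=\inf_{\widehat S}\ \sup_{\mathcal M(\rho)}\Big\{\E(\widehat S-S)^2-\frac vT\Big\}.
\]

A design is \emph{nested}, with $n$ explorations and $m=T/n\ge1$ repetitions, if it runs each of $n$ random points $\X^{(1)},\dots,\X^{(n)}$ either $\lfloor m\rfloor$ or $\lceil m\rceil$ times and satisfies the next assumption.

\begin{assumption}\label{ass:spread}
For all $d\in(0,1]$, the expected number of pairs $(i,j)$ such that $\X^{(i)}$ and $\X^{(j)}$ are within $d$ in every coordinate, modulo $1$, is at most $A(n+n^2d^p)$.
\end{assumption}

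This prevents repetitions from being disguised as nearly equal explorations. We fix $A$ large enough in terms of $s$ and $p$. The assumption then holds for independent points, Latin hypercubes, the usual pick-freeze samples and the design of Section~\ref{sec:algo}.

Throughout, the positive constants $c,C,\tau_0$ and those hidden in $\asymp$ and $O(\cdot)$ depend only on $s,p,L,\kappa,A$.

\section{Limits of nested estimation}\label{sec:lower}

Since $\rho^2/(nm^2)=n/\tau^2$, the quantity inside the parentheses in \eqref{eq:intro} is
\[
B(n)=n^{-1-2s/p}+\frac{\min\{n,k_0\}}{\tau^2}.
\]

\begin{theorem}\label{thm:lower}
Let $\tau\ge\tau_0$.
\begin{enumerate}
\item[(i)] Every design satisfies $\Exc(\mathcal D)\ge c\,k_*/\tau^2$.
\item[(ii)] Every nested design with $n$ explorations satisfies $\Exc(\mathcal D)\ge c\,B(n)$.
\end{enumerate}
Both bounds hold even if the noise is known to be Gaussian with variance $\rho$.
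\end{theorem}

The proof shows why a trade-off is unavoidable. Add small random bumps to a smooth QoI. If few pairs of runs fall on a common bump, the bumps look like noise, and their contribution to $V$ is poorly estimated. If many pairs do, the runs are unevenly spread, and the bumps cause an integration error that the data cannot correct.

\section{An algorithm that attains the limits}\label{sec:algo}

\subsection{Random grids with equal weights}

To reach the constant $v$ we give all runs nearly the same weight. To reach $n^{-1-2s/p}$ we integrate local polynomials exactly. The following rule does both.

\begin{lemma}\label{lem:rule}
There are an integer $J=J(q)$ and random variables $\zeta_1,\dots,\zeta_J$, each uniform on $[0,1]$, such that $J^{-1}\sum_jg(\zeta_j)=\int_0^1g$ for every polynomial $g$ of degree at most $2q$.
\end{lemma}

One can take $J=1$ if $s\le1$. Let $k$ be a power of $2^p$, and divide $[0,1]^p$ into $k$ equal cubes, called cells. A \emph{grid} in a cell is the product of $p$ independent copies of the rule, rescaled to the cell. It has $J^p$ points, each uniform in the cell. A \emph{layer} consists of independent grids in all the cells. A \emph{slab} is the set of all cells with a given projection on the coordinates in $u$.

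\subsection{Algorithm}

\begin{algo}\label{algo}
The inputs are $T$, $s$, $\rho$, a number $h\in(0,1/4]$, and a power $k$ of $2^p$ such that $n=4J^pk\le T/2$.
\begin{enumerate}
\item Draw three independent layers, with index sets $\mathcal L_1,\mathcal L_2,\mathcal L_3$.
\item In each slab, independently, draw a uniform permutation $I\mapsto I^*$ of the cells. Build a fourth layer $\mathcal L_4$. Its grid in $I^*$ copies the grid of $\mathcal L_3$ in $I$ along the coordinates in $u$, and is drawn afresh along the others. Each $i\in\mathcal L_3$ in $I$ then has a twin $i^*\in\mathcal L_4$ in $I^*$, with the same grid index and the same $u$-coordinates.
\item Run exploration $i$ a number $m_i\in\{\lfloor m\rfloor,\lceil m\rceil\}$ of times, with $\sum_im_i=T$. Assign the larger counts uniformly at random, independently of the points. Let $\bar Y_i$ be the mean output.
\item Let $k'$ be the largest power of $2^p$ not exceeding $\min\{k,k_0\}$. Let $\Pi$, with kernel $K$, be the orthogonal projection on the functions that are polynomials of degree at most $q$ in each variable on each of $k'$ equal cubes. Compute
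\[
\widehat Q_a=\frac4n\sum_{i\in\mathcal L_a}K(\cdot,\X^{(i)})\,\bar Y_i,\qquad a=1,2,3,4.
\]
\item For $w=u$ and $w=[p]$, compute
\begin{multline}\label{eq:Vhat}
\widehat V_w=\frac14\ip{P_w(\widehat Q_1+\widehat Q_2)}{\widehat Q_3+\widehat Q_4}\\
+\mathbf 1_{\{k'=k\}}\,\frac4n\sum_{i\in\mathcal L_3}
\big(Y_i'-\widehat Q_1(\X^{(i)})\big)\big(Y_i''-\widehat Q_2(\widetilde\X^{(i)})\big).
\end{multline}
For $w=u$, take $\widetilde\X^{(i)}=\X^{(i^*)}$, $Y_i'=\bar Y_i$ and $Y_i''=\bar Y_{i^*}$. For $w=[p]$, take $\widetilde\X^{(i)}=\X^{(i)}$, and let $Y_i'$ and $Y_i''$ be the means of the first $\lfloor m_i/2\rfloor$ runs at that point and of the remaining ones.
\item Return the point $\widehat S$ of $[0,1]$ nearest to $\widehat V_u/\max\{\widehat V_{[p]},h\}$.
\end{enumerate}
\end{algo}

The first term of \eqref{eq:Vhat}, the \emph{main term}, estimates the variance carried by $\Pi Q$. The second, the \emph{correction}, uses the repetitions to recover the variance at finer scales. The design satisfies Assumption~\ref{ass:spread} because each cell holds exactly $4J^p$ explorations.

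\begin{theorem}\label{thm:upper}
Let $\tau\ge1$. For every model in $\mathcal M(\rho)$ and every $h\in(0,1/4]$, the output of Algorithm~\ref{algo} satisfies
\[
\E(\widehat S-S)^2\le\frac vT+C\,B(n)+\frac{C}{\tau m^2}\,\mathbf 1_{\{m\notin\mathbb N\}}.
\]
\end{theorem}

The bound is nonasymptotic and does not depend on $h$. The regularization parameter may therefore vanish at any speed.

\section{Application to the allocation of the budget}\label{sec:alloc}

\subsection{The optimal number of repetitions}

\begin{theorem}\label{thm:main}
For $\tau\ge\tau_0$, the infimum over all designs satisfies
\[
\inf_{\mathcal D}\Exc(\mathcal D)\asymp
\begin{cases}
(\rho/T)^{1+s/(p+s)}, & s\le p/2,\\
(\rho/T)^{8s/(p+4s)}, & s\ge p/2.
\end{cases}
\]
Algorithm~\ref{algo} attains this order with $n\asymp(\tau^2/k_*)^{p/(p+2s)}$, which for $s\le p/2$ means $m\asymp m_{\rm opt}$. If $s<p/2$ and $\tau\to\infty$, nested designs attain this order only if $m/m_{\rm opt}$ stays bounded away from $0$ and $\infty$.
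\end{theorem}

When the dimension is large compared with the smoothness, a wrong allocation affects even the leading term.

\begin{corollary}\label{cor}
Fix $\rho$, let $s\le p/4$, and consider nested designs with $m\asymp T^\eta$, $0\le\eta<1$. An MSE of at most $(v+o(1))/T$, uniformly over $\mathcal M(\rho)$, can be achieved if and only if
\[
0<\eta<\frac{2s}{p+2s}.
\]
If $\eta>2s/(p+2s)$, no estimator has worst-case MSE $O(1/T)$. This applies to $\eta=1/3$ whenever $s<p/4$.
\end{corollary}

\subsection{Completing a Monte Carlo sample}

A practitioner often already has $N$ independent uniform explorations, each run once. Suppose that $r$ more runs are allowed. Their inputs may be chosen anywhere, one at a time, in view of all earlier outputs. Let $\mathcal R(N,r)$ be the minimax MSE for $S$ over $\mathcal M(1)$, the infimum being over such strategies and over estimators.

\begin{theorem}\label{thm:complete}
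For all large $N$ and all $0\le r\le N$,
\[
\mathcal R(N,r)\asymp\frac1N+\min\left\{N^{-8s/(p+4s)},\ N^{-4s/(p+2s)}\,r^{-p/(p+2s)}\right\}.
\]
\end{theorem}

The case $r=0$ is the classical rate recalled in the introduction. For $s<p/4$, the rate $1/N$ is recovered exactly when $r$ is at least of order $N^{1-2s/p}$, a vanishing fraction of the sample. Neither the sample nor the added runs could give this rate alone. At the threshold, the procedure in the proof visits about $N^{1-4s/p}$ new points and repeats each about $N^{2s/p}$ times.

\section{Illustrations}\label{sec:illus}

Kouye and Mazo (2022) compared $m=5$, $m\asymp T^{1/3}$ and $m=T^{1/2}$ by simulation. The table gives the exact order of the smallest excess risk under each rule, for Lipschitz QoIs ($s=1$) and fixed $\rho$. The entries follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.

\begin{center}
\begin{tabular}{c|cccc|c}
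$p$ & $m$ bounded & $m\asymp T^{1/3}$ & $m\asymp T^{1/2}$ & $m\asymp m_{\rm opt}$ & $m_{\rm opt}$\\ \hline
$2$ & $T^{-4/3}$ & $T^{-4/3}$ & $T^{-1}$ & $T^{-4/3}$ & $T^{1/3}$\\
$3$ & $T^{-8/7}$ & $T^{-10/9}$ & $T^{-5/6}$ & $T^{-5/4}$ & $T^{1/4}$\\
$8$ & $T^{-1}$ & $T^{-5/6}$ & $T^{-5/8}$ & $T^{-10/9}$ & $T^{1/9}$
\end{tabular}
\end{center}

With two inputs, the cube-root rule is optimal. With three, it reaches $v/T$ but with a larger remainder than necessary. With eight, only the last of the four rules makes the excess negligible compared with $1/T$.

\section{Conclusion}

The trade-off between explorations and repetitions remains after the bias of nested estimators is removed, and \eqref{eq:intro} describes it for the best possible estimator. For $s<p/2$ it has a unique optimal order, given by \eqref{eq:mopt}.

Three questions are left open. First, Theorems~\ref{thm:lower}--\ref{thm:main} concern designs drawn before the runs. A sequential design can lower the leading constant by favouring regions where $\sigma|\psi|$ is large, and we have not determined its best second-order term. Second, Algorithm~\ref{algo} is given $s$ and $\rho$, and the cost of learning them is not analysed. Third, our constants grow quickly with $p$, and smaller grids would be needed in practice when $s>1$.

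\appendix

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We may assume that $1\in u$ and $p\notin u$. For $\alpha\in[\pi/6,\pi/3]$, let
\[
Q_\alpha(\x)=\sqrt2\,(\cos\alpha\,\cos2\pi x_1-\sin\alpha\,\cos2\pi x_p).
\]
This function has variance $1$ and index $\cos^2\alpha$. By \eqref{eq:v}, its gradient is
\[
\psi_\alpha=-\sin(2\alpha)\,\partial_\alpha Q_\alpha,
\]
and $\psi_\alpha\ge1$ on $[0,1/8]^p$.

Let $k$ be a large power of $2^p$, let $\delta=k^{-s/p}$, and let $\mathcal C$ be the set of the $k/8^p$ cells in $[0,1/8]^p$. Fix a nonzero smooth function $0\le b\le1$ with compact support in $(0,1)^p$, and let $b_I$ be its copy rescaled to the cell $I$. Consider the models with $\mathcal N(0,\rho)$ noise and
\[
Q=Q_\alpha+W,\qquad W=\delta\sum_{I\in\mathcal C}\xi_Ib_I,\qquad |\xi_I|\le1 .
\]
For $k\ge C$, these models and all their translates modulo $1$ belong to $\mathcal M(\rho)$. Their gradients satisfy $\|\psi-\psi_\alpha\|_\infty\le C\delta$.

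Translate the model by a uniform random vector, which is revealed to the statistician. This changes neither $S$ nor $v$, and it is equivalent to translating the design. We may therefore assume that \emph{each $\x_t$ is uniform}. The number of explorations and their distances modulo $1$ are unchanged.

For $I\in\mathcal C$, define the load and the integration error of the cell,
\[
\nu_I=\frac1\rho\sum_{t=1}^Tb_I(\x_t),\qquad
a_I=\frac1T\sum_{t=1}^T(\psi_\alpha b_I)(\x_t)-\int\psi_\alpha b_I,
\]
and set
\[
\Lambda=\sum_{I\in\mathcal C}\frac{\nu_I^2}{1+\delta^2\nu_I},\qquad
\Gamma=\sum_{I\in\mathcal C}\frac{a_I^2}{1+\delta^2\nu_I}.
\]
Let $\lambda(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Give $\alpha$ the density $\lambda_1$ obtained by rescaling $\lambda$ to $[\pi/6,\pi/3]$.

\begin{lemma}\label{lem:key}
For every design and every power $k\ge C$ of $2^p$,
\begin{equation}\label{eq:key}
\Exc(\mathcal D)\ge c\,\E\Big[\delta^2\Gamma+\frac{\delta^4}{1+\delta^4\Lambda}\Big]
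-C\Big(\frac{\delta^4}{k}+\frac{\delta^2}{\tau}+\frac1{\tau^2}\Big).
\end{equation}
\end{lemma}

\emph{Part (i).} Since $\psi_\alpha\ge1$ on the cells of $\mathcal C$, we have $\nu_I/\tau\le|a_I|+C/k$. Hence $\Lambda\le C\tau^2(\Gamma+1/k)$. Distinguishing $\Gamma\ge1/k$ from $\Gamma<1/k$, we see that the bracket in \eqref{eq:key} is at least
\[
c\min\{\delta^2/k,\ \delta^4,\ k/\tau^2\}.
\]
For $k\asymp k_*$ this minimum is of order $k/\tau^2$. Moreover $k_*/\tau^{p/(p+2s)}\to\infty$, so $\omega:=\delta^2\tau/k\to0$. The subtracted term in \eqref{eq:key} equals $C(\omega^2+\omega+1/k)\,k/\tau^2$ and is negligible. This proves (i).

\emph{Part (ii), first term of $B(n)$.} Take $k$ between $Mn$ and $2^pMn$, with $M\ge2\cdot8^p$. At least half of the cells of $\mathcal C$ contain no run. For these, $\nu_I=0$ and $|a_I|\ge c/k$, so $\Gamma\ge c/k$. Thus
\[
\Exc(\mathcal D)\ge(c-C\delta^2-Ck/\tau)\,\delta^2/k-C\tau^{-2}.
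\]
Fix $M$ large and then $c_1>0$ small. By (i), $\tau^{-2}\le C\Exc(\mathcal D)$. It follows that $\Exc(\mathcal D)\ge cn^{-1-2s/p}$ when $n\le c_1\tau$. When $n>c_1\tau$, the same bound follows directly from (i), because $k_*\ge\tau^{p/(p+2s)}\ge\tau^{1-2s/p}$.

\emph{Part (ii), second term of $B(n)$.} Take $k\asymp k_0$, so that $\delta^4\asymp k_0/\tau^2$. Assumption~\ref{ass:spread} gives
\[
\E\Lambda\le\E\sum_I\nu_I^2\le\frac{4m^2}{\rho^2}A\Big(n+\frac{n^2}k\Big)=4A\tau^2\Big(\frac1n+\frac1k\Big).
\]
By Jensen's inequality, the expectation in \eqref{eq:key} is at least $c\min\{n,k_0\}/\tau^2$. The subtracted term is at most $C\sqrt{k_0}/\tau^2\le Ck_*/\tau^2$, which is at most $C\Exc(\mathcal D)$ by (i). This proves (ii). \qed

\subsection*{Proof of Lemma~\ref{lem:key}}

Let $\mu=\int y^2\lambda(y)\,dy$. Independently of $\alpha$ and of the design, draw $\theta$ from the density $\lambda_2$ obtained by rescaling $\lambda$ to $[-1/2,1/2]$. Given $\theta$, draw the $\xi_I$ independently from the even density
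\begin{equation}\label{eq:prior}
\lambda^\theta(y)=\lambda(y)\big(1+\theta(y^2-\mu)\big).
\end{equation}
Its second moment is $\mu_\theta=\mu+\mu'\theta$, with $\mu'>0$. The supremum in $\Exc(\mathcal D)$ is at least the average under this prior. We may assume that $\widehat S\in[0,1]$.

\emph{Step 1: removing the leading term.} Let $\beta(\alpha)=-\sin(2\alpha)\lambda_1(\alpha)$ and
\[
H=\frac1T\sum_t\psi_\alpha(\x_t)\varepsilon_t+\frac{\beta'(\alpha)}{\tau\lambda_1(\alpha)}.
\]
If $\ell$ denotes the likelihood of the outputs, then $H=\partial_\alpha(\beta\ell)/(\tau\lambda_1\ell)$. Integration by parts in $\alpha$ and the uniformity of the $\x_t$ give, respectively,
\[
\E[(\widehat S-S)H]=\frac{\E\ip{\psi}{\psi_\alpha}}\tau,\qquad
\E H^2=\frac{\E\|\psi_\alpha\|^2}{\tau}+O(\tau^{-2}).
\]
Here $v/T=\|\psi\|^2/\tau$. Therefore
\begin{equation}\label{eq:step1}
\E\Big[(\widehat S-S)^2-\frac vT\Big]=\E(\widehat S-S-H)^2-\frac{\E\|\psi-\psi_\alpha\|^2}{\tau}+O(\tau^{-2}),
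\end{equation}
and the middle term on the right is $O(\delta^2/\tau)$.

\emph{Step 2: what remains to be estimated.} Write $S=\cos^2\alpha+\ip{\psi_\alpha}{W}+F$. Then
\[
\partial F/\partial\xi_I=\delta\ip{\psi-\psi_\alpha}{b_I}=O(\delta^2/k).
\]
Let $\bar F(\theta)=\E[F\mid\alpha,\theta]$. The Efron--Stein inequality gives $\E(F-\bar F)^2\le C\delta^4/k$.

To evaluate $\bar F$, use $V=1+O(\delta)$ and the identity
\[
V(S-\cos^2\alpha)=\ip{\psi_\alpha}{W}+\|P_uW\|^2-\cos^2\alpha\,\|PW\|^2 .
\]
They give $F=\|P_uW\|^2-\cos^2\alpha\,\|PW\|^2+O(\delta|\ip{\psi_\alpha}{W}|+\delta^3)$. Given $(\alpha,\theta)$, we have $\E\ip{\psi_\alpha}{W}^2\le C\delta^2/k$ and
\begin{equation}\label{eq:dw}
\E\|P_wW\|^2=\delta^2\mu_\theta d_w,\qquad d_w=\sum_I\|P_wb_I\|^2 .
\end{equation}
Since $u\ne[p]$, we have $d_u\le k^{-1/p}$, while $d_{[p]}\to d_\infty=8^{-p}\int b^2>0$. Thus, uniformly in $(\alpha,\theta)$ as $k\to\infty$,
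\[
\bar F(\theta)=-\delta^2\big(d_\infty\mu_\theta\cos^2\alpha+o(1)\big).
\]
The function $\bar F$ is a polynomial in $\theta$, and for $k\ge C$ we obtain
\begin{equation}\label{eq:slope}
\Big|\int\bar F'\lambda_2\Big|=\Big|\int\bar F\lambda_2'\Big|\ge c\delta^2 .
\end{equation}

Now substitute $\varepsilon_t=Y_t-Q_\alpha(\x_t)-W(\x_t)$ in $H$. This shows that $S+H$ is the sum of a function of $\alpha$ and the data, of $F-\bar F$, and of
\[
G=\bar F(\theta)-\delta\sum_Ia_I\xi_I .
\]
Let $\mathcal B$ be the Bayes quadratic risk for estimating $G$, conditionally on $\alpha$ and the design. Then
\begin{equation}\label{eq:step2}
\E(\widehat S-S-H)^2\ge\tfrac12\E\mathcal B-C\delta^4/k .
\end{equation}

\emph{Step 3: two lower bounds on $\mathcal B$.} Fix $\alpha$ and the design. By sufficiency, the outputs reduce to
\[
z_I=\sqrt{\gamma_I}\,\xi_I+\mathcal N(0,1),\qquad
\gamma_I=\frac{\delta^2}{\rho}\sum_tb_I(\x_t)^2\le\delta^2\nu_I,
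\]
with independent noises.

First reveal $\theta$, which can only reduce the Bayes risk. The $\xi_I$ are then independent given the data. The densities $\lambda^\theta$ have uniformly bounded Fisher information for location. By the van Trees inequality (Appendix~\ref{app:classical}), the expected posterior variance of $\xi_I$ is at least $1/(C+\gamma_I)$. Hence
\begin{equation}\label{eq:B1}
\mathcal B\ge c\,\delta^2\Gamma .
\end{equation}

Next keep $\theta$ hidden, but reveal $\xi_I$ for the cells with $\delta^2\nu_I>1$. The $\xi_I$ are centred and uncorrelated, so the unrevealed part of $\delta\sum_Ia_I\xi_I$ has second moment at most $2\delta^2\Gamma$. In this experiment, $\bar F(\theta)$ can therefore be estimated with Bayes risk at most $2\mathcal B+4\delta^2\Gamma$. By \eqref{eq:B1}, this is at most $C\mathcal B$.

We bound the Fisher information about $\theta$ in the same experiment. It is a sum over cells. By \eqref{eq:prior}, a revealed cell contributes at most $2$. For another cell $\gamma=\gamma_I\le1$, and the density of $z_I$ relative to $\mathcal N(0,1)$ is
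\[
f_\theta(z)=\int\chi_y(z)\lambda^\theta(y)\,dy\ge e^{-1/2},\qquad
\chi_y(z)=\cosh(\sqrt\gamma\,yz)\,e^{-\gamma y^2/2}.
\]
We have $\partial_\theta f_\theta=\int(\chi_y-1)(y^2-\mu)\lambda(y)\,dy$. Under $\mathcal N(0,1)$,
\[
\E(\chi_y-1)^2=\cosh(\gamma y^2)-1\le\gamma^2 .
\]
Such a cell thus contributes at most $e^{1/2}\gamma^2$. In both cases the contribution is at most $4\delta^4\nu_I^2/(1+\delta^2\nu_I)$, so the total is at most $4\delta^4\Lambda$. The van Trees inequality and \eqref{eq:slope} give
\begin{equation}\label{eq:B2}
\mathcal B\ge\frac{c\,\delta^4}{1+\delta^4\Lambda}.
\end{equation}
Combining \eqref{eq:step1}, \eqref{eq:step2}, \eqref{eq:B1} and \eqref{eq:B2} proves the lemma. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Given the design, $\widehat V_w$ is a quadratic form in the outputs in which no output is multiplied by itself. Hence
\[
\widehat V_w-V_w=D_{0,w}+D_{1,w}+D_{2,w},
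\]
where $D_{0,w}$ depends only on the design, $D_{1,w}$ is linear in the noises $\varepsilon_t$, and $D_{2,w}$ is a combination of products $\varepsilon_t\varepsilon_{t'}$ with $t\ne t'$. Write
\[
\frac{\widehat V_u-S\widehat V_{[p]}}V=U+R,\qquad \Delta:=\frac{\widehat V_{[p]}-V}V=U'+R',
\]
where $U$ and $U'$ collect the terms $D_{1,w}$. The noises are independent and centred given the design, so $\E[UR]=0$.

\begin{lemma}\label{lem:terms}
The coefficients of the $\varepsilon_t$ in $U$ and $U'$ are bounded by $C/T$, and
\[
\E R^2+\E R'^2\le CB(n),\qquad
\E U^2\le\frac vT+CB(n)+\frac{C}{\tau m^2}\mathbf 1_{\{m\notin\mathbb N\}}.
\]
\end{lemma}

Let $\Omega=U^4+U'^4+R^2+R'^2$. We claim that, for every outcome,
\begin{equation}\label{eq:ratio}
(\widehat S-S)^2\le(U+R)^2-2U^2U'+C\Omega .
\end{equation}
If one of $|U|,|U'|,|R|,|R'|$ exceeds $1/4$, then $\Omega\ge4^{-4}$. The claim then follows from $|\widehat S-S|\le1$ and $2U^2|U'|\le\Omega+1$. Otherwise $|\Delta|\le1/2$, so $\widehat V_{[p]}\ge1/4\ge h$ and
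\[
(\widehat S-S)^2\le\frac{(U+R)^2}{(1+\Delta)^2}\le(U+R)^2(1-2\Delta+C\Delta^2).
\]
We have $(U+R)^2\Delta-U^2U'=U^2R'+2UU'R+2URR'+R^2\Delta$. Each of these four terms is at most $C\Omega$ in absolute value, and so is $(U+R)^2\Delta^2$. This proves \eqref{eq:ratio}.

By Lemma~\ref{lem:terms} and Assumption~\ref{ass:model}, $\E U^4+\E U'^4\le C\tau^{-2}$. Also $|\E[U^2U']|\le C\rho^{3/2}T^{-2}\le C\tau^{-2}$, since only the terms $\varepsilon_t^3$ contribute. Finally $\tau^{-2}\le B(n)$. Taking expectations in \eqref{eq:ratio} proves the theorem. \qed

\subsection*{Proof of Lemma~\ref{lem:terms}}

\emph{Preliminaries.} Put $\delta=k^{-s/p}$, $\delta'=k'^{-s/p}\ge\delta$ and $g^\perp=g-\Pi g$. By the choice of $k'$,
\begin{equation}\label{eq:budget}
\delta^2/k+k'/\tau^2+\mathbf 1_{\{k'<k\}}\delta'^4\le CB(n).
\end{equation}
The kernel $K$ is bounded by $Ck'$ and vanishes unless its arguments lie in the same one of the $k'$ cubes. Hence $\|\Pi g\|_\infty\le C\|g\|_\infty$, and Taylor's formula gives $\|g^\perp\|_\infty\le C\|g\|_s\delta'$. The projection $\Pi$ is a tensor product of one-dimensional projections that fix constants, so it commutes with $E_w$ and $P_w$. In particular,
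\begin{equation}\label{eq:split}
V_w=\|P_w\Pi Q\|^2+\|E_wQ^\perp\|^2 .
\end{equation}

Each of the four layers has the law of a layer, and $\mathcal L_1$, $\mathcal L_2$ and the pair $(\mathcal L_3,\mathcal L_4)$ are independent. Let $\bar\varepsilon_i=\bar Y_i-Q(\X^{(i)})$ and write
\[
\widehat Q_a=\Pi Q+e_a+z_a,\qquad z_a=\frac4n\sum_{i\in\mathcal L_a}K(\cdot,\X^{(i)})\bar\varepsilon_i .
\]
For bounded $g$, the number $\ip{g}{e_a}$ is the error made by layer $a$ in integrating $Q\,\Pi g$. On each cell, this function is within $C\|g\|_\infty\delta$ of a polynomial of degree at most $2q$ in each variable, which the grid integrates exactly. The error is thus a sum of $k$ independent centred terms bounded by $C\|g\|_\infty\delta/k$. Likewise, $e_a(\x)$ is the error in integrating $Q\,K(\x,\cdot)$, a sum of $k/k'$ centred terms bounded by $Ck'\delta/k$. Therefore
\begin{equation}\label{eq:quad}
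\E\ip{g}{e_a}^2\le C\|g\|_\infty^2\,\delta^2/k,\qquad \E\,e_a(\x)=0,\qquad \|e_a\|_\infty\le C\delta .
\end{equation}
Set $e=(e_1+e_2)/2$ and $e'=(e_3+e_4)/2$. These two functions are independent.

\emph{Terms without noise.} Without noise, the main term equals
\[
\|P_w\Pi Q\|^2+\ip{P_w\Pi Q}{e}+\ip{P_w(\Pi Q+e)}{e'} .
\]
By \eqref{eq:quad}, the last two terms have second moments at most $C\delta^2/k$. If $k'<k$, the omitted part of \eqref{eq:split} is at most $C\delta'^2$.

If $k'=k$, put $g_a=Q^\perp-e_a$, so that $\|g_a\|_\infty\le C\delta$. Without noise, the correction equals
\begin{equation}\label{eq:corr}
\frac4n\sum_{i\in\mathcal L_3}g_1(\X^{(i)})\,g_2(\widetilde\X^{(i)}).
\end{equation}
Condition on the first two layers. The point $\widetilde\X^{(i)}$ shares its $w$-coordinates with $\X^{(i)}$, and its other coordinates are uniform and independent of $\X^{(i)}$. The conditional mean of \eqref{eq:corr} is thus
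\[
\ip{g_1}{E_wg_2}=\|E_wQ^\perp\|^2-\ip{E_wQ^\perp}{e_1}-\ip{E_wg_1}{e_2}.
\]
By \eqref{eq:quad}, the last two terms have second moments at most $C\delta^4/k$.

The conditional variance of \eqref{eq:corr} is also at most $C\delta^4/k$. Indeed, given the permutations, \eqref{eq:corr} is a sum over the cells $I$ of independent terms bounded by $C\delta^2/k$. The mean of the term for $I$ depends only on $(I,I^*)$. These means are independent across slabs. For two distinct cells in a slab of $M$ cells, the joint law of their images is within $1/M$ of the product law in total variation. The covariance of the two means is therefore at most $C\delta^4/(k^2M)$, and there are at most $kM$ such pairs.

By \eqref{eq:split} and \eqref{eq:budget}, $\E D_{0,w}^2\le CB(n)$ in both cases.

\emph{Terms quadratic in the noise.} Let $K_w$ be the kernel of $P_w\Pi$. This is an orthogonal projection of rank at most $Ck'$, so $\iint K_w^2\le Ck'$. For $a\le2<a'$,
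\[
\ip{P_wz_a}{z_{a'}}=\frac{16}{n^2}\sum_{i\in\mathcal L_a}\sum_{j\in\mathcal L_{a'}}K_w(\X^{(i)},\X^{(j)})\,\bar\varepsilon_i\bar\varepsilon_j .
\]
The two layers are independent, so the second moment is at most $C\rho^2(nm)^{-2}\iint K_w^2\le Ck'/\tau^2$.

If $k'=k$, group the quadratic part of the correction by the cell containing $\X^{(i)}$. Different groups use disjoint runs, and so do the two factors of each product. Given the design, we obtain $k$ independent centred terms, each with second moment at most $C\rho^2/(nm)^2$. Their sum has second moment at most $Ck/\tau^2$. Hence $\E D_{2,w}^2\le CB(n)$, which completes the bound on $R$ and $R'$.

\emph{Terms linear in the noise.} The main term contributes
\[
\frac2n\sum_{i=1}^nP_w(\Pi Q+e^{(i)})(\X^{(i)})\,\bar\varepsilon_i,
\]
where $e^{(i)}=e'$ for $i\in\mathcal L_1\cup\mathcal L_2$ and $e^{(i)}=e$ otherwise. Its coefficients are at most $C/T$. In the correction, each run enters a bounded number of summands, where it is multiplied by a value of $g_1$ or $g_2$. These coefficients are at most $C\delta/T$. This proves the first assertion. It also shows that the correction changes $\E U^2$ by at most
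\[
C\delta/\tau\le C(\delta^2/k+k/\tau^2),
\]
which is at most $CB(n)$ when $k'=k$.

The contribution of the main term to $U$ is
\[
U_0=\frac1n\sum_i\big(\Pi\psi(\X^{(i)})+\omega_i\big)\bar\varepsilon_i,\qquad
\omega_i=\frac2V(P_u-SP)e^{(i)}(\X^{(i)}).
\]
By \eqref{eq:quad} and independence, $|\omega_i|\le C\delta$ and $\E[\omega_i\mid\X^{(i)}]=0$. Thus
\[
\E U_0^2\le\frac{m\,\E[1/m_1]}T\Big(\int\sigma^2(\Pi\psi)^2+C\rho\delta^2\Big).
\]
If $f$ is the fractional part of $m$, then
\[
m\,\E[1/m_1]=1+\frac{f(1-f)}{\lfloor m\rfloor(\lfloor m\rfloor+1)}\le1+\frac{\mathbf 1_{\{m\notin\mathbb N\}}}{m^2}.
\]
Since $\|\psi\|_s\le C$ and $\|\sigma^2\psi\|_s\le C\rho$,
\[
\int\sigma^2(\Pi\psi)^2-v=-2\ip{(\sigma^2\psi)^\perp}{\psi^\perp}+\int\sigma^2(\psi^\perp)^2\le C\rho\delta'^2 .
\]
Finally, $\delta'^2/\tau$ is at most $\delta/\tau$ if $k'=k$, and at most $\delta'^4+\tau^{-2}$ if $k'<k$. In both cases it is at most $CB(n)$. Together with $v\le C\rho$, this gives the bound on $\E U^2$. \qed

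\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

We have $k_*=\tau^{p/(p+s)}$ for $s\le p/2$ and $k_*=k_0$ for $s\ge p/2$. The order stated in Theorem~\ref{thm:main} is therefore $k_*/\tau^2$, and the lower bound is Theorem~\ref{thm:lower}(i).

Choose $k$ so that $n\asymp(\tau^2/k_*)^{p/(p+2s)}$. Then $B(n)\asymp k_*/\tau^2$. Also $n=o(\tau)$, so $m\ge2$ for $\tau\ge\tau_0$. The rounding term of Theorem~\ref{thm:upper} is at most $Cn^2/\tau^3$, so it suffices to check that $n^2\le Ck_*\tau$. For $s\le p/2$ this holds because $n\asymp k_*\le\tau$. For $x=s/p>1/2$, comparing exponents reduces it to
\[
\frac{16x}{(1+4x)(1+2x)}\le\frac{3+4x}{1+4x}.
\]
This is $8x^2-6x+3\ge0$, which always holds.

Let $s<p/2$, and suppose that nested designs have $\Exc(\mathcal D)=O(k_*/\tau^2)$. By Theorem~\ref{thm:lower}(ii), $n/k_*$ is bounded below and $\min\{n,k_0\}/k_*$ is bounded above. Since $k_0/k_*\to\infty$, the ratio $n/k_*=m_{\rm opt}/m$ is bounded above as well.

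For the corollary, $s\le p/4$ gives $k_0\ge\tau$. With $\rho$ fixed,
\[
B(n)\asymp T^{-(1-\eta)(1+2s/p)}+T^{-1-\eta}.
\]
The rounding term is $O(T^{-1-2\eta})$. The claims now follow from Theorems~\ref{thm:lower}(ii) and~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:complete}}

Take a power $k$ of $2^p$ with $k\asymp\min\{N^{2p/(p+4s)},(N^2/r)^{p/(p+2s)}\}$, and let $\delta=k^{-s/p}$. The claimed rate is $1/N+k/N^2$, and
\begin{equation}\label{eq:bal}
\min\{\delta^4,\delta^2/r\}\asymp k/N^2 .
\end{equation}

\emph{Upper bound.} Use the notation of Appendix~\ref{app:upper} with $k'=k$. We estimate the two terms of \eqref{eq:split} separately. Split the sample into two halves, and average $K_w(\x_t,\x_{t'})Y_tY_{t'}$ over $t$ in the first half and $t'$ in the second. This two-sample $U$-statistic has mean $\|P_w\Pi Q\|^2$. Its variance is at most
\[
C\Big(\frac{\|P_w\Pi Q\|^2}N+\frac1{N^2}\iint K_w^2\Big)\le C\Big(\frac1N+\frac k{N^2}\Big).
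\]

For a point $\x$, draw a fresh grid $(\mathbf y_j)$ in its cell. Run the model $\lceil\delta^{-2}\rceil$ times at $\x$ and at each $\mathbf y_j$, and from the mean outputs form
\[
D(\x)=\bar Y(\x)-\frac1{kJ^p}\sum_jK(\x,\mathbf y_j)\bar Y(\mathbf y_j).
\]
By \eqref{eq:quad}, $\E D(\x)=Q^\perp(\x)$ and $\E D(\x)^2\le C\delta^2$.

Draw uniform points $\x,\x'$ that agree on $w$ and are independent elsewhere. Compute $D(\x)$ and $D(\x')$ with separate grids and runs. Their product has mean $\|E_wQ^\perp\|^2$ and second moment at most $C\delta^4$, and it costs at most $C\delta^{-2}$ runs. If $r\delta^2\ge C$, average a number of order $r\delta^2$ of independent such products for each $w\in\{u,[p]\}$. The variance is then at most $C\delta^2/r$. Otherwise estimate $\|E_wQ^\perp\|^2$ by $0$. In both cases the MSE is at most $C\min\{\delta^4,\delta^2/r\}$.

Let $\widehat V_w$ be the sum of the two estimates. Step 6 of Algorithm~\ref{algo} with $h=1/4$ gives $|\widehat S-S|\le C(|\widehat V_u-V_u|+|\widehat V_{[p]}-V|)$. The upper bound follows from \eqref{eq:bal}.

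\emph{Lower bound.} Consider the Gaussian models $Q_\alpha$ with $\alpha=\pi/4$ and $\alpha=\pi/4+c_1/\sqrt N$. Under any strategy, the Kullback--Leibler divergence between the laws of the data is at most $Cc_1^2$. The two-point method gives $\mathcal R(N,r)\ge c/N$. We may therefore assume that $k\ge N$.

Take $W$ as in Appendix~\ref{app:lower}. Let a run at $\x$ return $Q_{\pi/4}(\x)+\varsigma/2$, where $\varsigma\in\{-1,1\}$ has mean $2W(\x)$. Then $Q=Q_{\pi/4}+W$ and $\sigma^2=1/4-W^2$. Since $\|W^2\|_s\le C\delta$, the model lies in $\mathcal M(1)$ for large $N$. For a fixed $\theta\in[0,1/2]$, let $\mathbb P_\theta$ be the law of the data when the $\xi_I$ are independent with density \eqref{eq:prior}.

At each step, the posterior law of the $\xi_I$ is a product over cells. Let $M_j$ be the $j$th posterior moment of $\xi_I$ under $\mathbb P_0$. By \eqref{eq:prior}, the posterior mean under $\mathbb P_\theta$ is
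\[
M_1+\theta\,\frac{M_3-M_1M_2}{1+\theta(M_2-\mu)} .
\]
In the chain rule for $\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)$, a run in $I$ thus contributes at most $C\theta^2\delta^2(M_1^2+M_3^2)$. Runs outside the cells of $\mathcal C$ contribute nothing.

Under $\mathbb P_0$, both $M_1$ and $M_3$ are martingales starting at $0$. They move only when $I$ is visited, and then by at most $C\delta$. During the first $N$ runs, whose inputs are uniform and independent of the past, this gives $\E(M_1^2+M_3^2)\le C\delta^2N/k$. For the last $r$ runs we use $|M_j|\le1$. By \eqref{eq:bal},
\[
\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)\le C\theta^2\Big(\frac{\delta^4N^2}k+r\delta^2\Big)\le C\theta^2\,\frac{\delta^4N^2}k .
\]
Choose $\theta=c_2\sqrt k/(N\delta^2)$ with $c_2$ small. Then $\theta\le1/2$ by \eqref{eq:bal}. By Pinsker's inequality, $\mathbb P_0$ and $\mathbb P_\theta$ are within $1/4$ in total variation.

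Since $\partial V_w/\partial\xi_I=O(\delta/k)$, the prior variance of $V_w$ is at most $C\delta^2/k$. By \eqref{eq:dw}, under the prior with parameter $\theta$ the index $S$ lies within $O(\delta/\sqrt k)$, in quadratic mean, of
\[
\Sigma(\theta)=\frac{1/2+\delta^2d_u\mu_\theta}{1+\delta^2d_{[p]}\mu_\theta}.
\]
For large $k$, $\Sigma'\le-c\delta^2$. Hence $\Sigma(0)-\Sigma(\theta)\ge c\sqrt k/N$. Because $k\ge N$ and $\delta\to0$, the fluctuation $\delta/\sqrt k$ is negligible compared with this gap.

Given an estimator, test $0$ against $\theta$ by choosing the nearer of $\Sigma(0)$ and $\Sigma(\theta)$. The two error probabilities sum to at least $3/4$. Under one of the two priors, the estimator therefore misses $S$ by a quarter of the gap with probability at least $3/8-o(1)$. This gives $\mathcal R(N,r)\ge ck/N^2$. \qed

\section{Two classical results}\label{app:classical}

\emph{The van Trees inequality (Gill and Levit, 1995).} Let $\theta$ have an absolutely continuous density $\lambda$ on a compact interval, vanishing at both ends. Let the data have a density that is absolutely continuous in $\theta$, with centred score and Fisher information $\mathcal I(\theta)$. For every continuously differentiable $F$ and every estimator $\widehat F$,
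\[
\E\big(\widehat F-F(\theta)\big)^2\ge\frac{\big(\E F'(\theta)\big)^2}{\int\lambda'^2/\lambda+\E\,\mathcal I(\theta)}.
\]

\emph{Existence of spherical designs (Seymour and Zaslavsky, 1984).} For every integer $d\ge0$, there are points $y_1,\dots,y_J$ on the unit sphere of $\mathbb R^3$ over which the average of each polynomial of degree at most $d$ equals its average over the sphere.

\subsection*{Proof of Lemma~\ref{lem:rule}}

Take such points with $d=2q$. Draw a uniform unit vector $\Theta$ and set $\zeta_j=(1+\Theta\cdot y_j)/2$. By Archimedes' theorem, the projection of a uniform point of the sphere on any axis is uniform on $[-1,1]$. Applied to the axis $y_j$, this shows that $\zeta_j$ is uniform. Applied to the axis $\Theta$, it shows that the spherical average of $y\mapsto g((1+\Theta\cdot y)/2)$ is $\int_0^1g$. The design property then gives the exactness. \qed

\section*{References}
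{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. English translation in \emph{J. Complexity} 31 (2015), 502--516.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
\item Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006). Penalized maximum likelihood and semiparametric second-order efficiency. \emph{Ann. Statist.} 34, 169--201.
\item Da Veiga, S., Gamboa, F., Klein, T., Lagnoux, A. and Prieur, C. (2023). Efficient estimation of Sobol' indices of any order from a single input/output sample. arXiv:2303.17832.
\item Dette, H. and Han, F. (2026). Efficient estimation of measures of functional dependence. arXiv:2610.25421.
\item Gamboa, F., Gremaud, P., Klein, T. and Lagnoux, A. (2022). Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. \emph{Bernoulli} 28, 2345--2374.
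\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 59--79.
\item Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. \emph{Management Sci.} 56, 1833--1848.
\item Haber, S. (1969). Stochastic quadrature formulas. \emph{Math. Comp.} 23, 751--764.
\item Khas'minskii, R. Z. (1986). On nonparametric estimation of a linear functional of the regression function in observation planning. \emph{Problems Inform. Transmission} 22, 192--208.
\item Kouye, H. M. and Mazo, G. (2022). Regularizing nested Monte Carlo Sobol' index estimators to balance the trade-off between explorations and repetitions in global sensitivity analysis of stochastic models. arXiv:2210.08807.
\item Kuperberg, G. (2006). Numerical cubature from Archimedes' hat-box theorem. \emph{SIAM J. Numer. Anal.} 44, 908--935.
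\item Mazo, G. (2021). A trade-off between explorations and repetitions for estimators of two global sensitivity indices in stochastic models induced by probability measures. \emph{SIAM/ASA J. Uncertain. Quantif.} 9, 1673--1713.
\item Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Pastukhova, Yu. I. and Khas'minskii, R. Z. (1988). Nonparametric estimation of a linear functional of the regression function for a given observation design. \emph{Probl. Peredachi Inf.} 24(3), 55--65.
\item Pastukhova, Yu. I. and Khas'minskii, R. Z. (1989). Estimation of a nonlinear functional from the regression function with the possibility of the regressor's design. \emph{Probl. Control Inf. Theory} 18(2), 65--77.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat.} 3, 1305--1321.
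\item Seymour, P. D. and Zaslavsky, T. (1984). Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.} 52, 213--240.
\item Sun, Y., Apley, D. W. and Staum, J. (2011). Efficient nested simulation for estimating the variance of a conditional expectation. \emph{Oper. Res.} 59, 998--1007.
\item Wang, W., Wang, Y. and Zhang, X. (2022). Smooth nested simulation: bridging cubic and square root convergence rates in high dimensions. arXiv:2201.02958.
\item Zhang, J. and Chen, X. (2026). Nested simulation methods for Sobol' index estimation: bias correction, budget allocation, and Latin hypercube sampling. arXiv:2607.05809.
\end{list}}

\end{document}
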